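# Split Gibbs Meets a Difference of Squares: A Short Convergence Proof for the Kinetic Langevin Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-KLwSGS is a split Gibbs sampler for Bayesian imaging that draws the data variable exactly and moves the auxiliary variable by a kinetic Langevin step. Nguyen and Nguyen (2026) gave a non-asymptotic Wasserstein-2 guarantee for it under strongly log-concave priors. Their argument needs a case analysis of polynomial inequalities, two auxiliary diffusions and uniform moment bounds. We prove the same theorem, with the same constants and step sizes, without any of these. Contraction follows from one difference of squares, and the bias from one step of a Hamiltonian flow started at the target. The shorter proof also improves the bias from order $\sqrt h$ to order $h$, with an explicit constant.

## 1 Introduction

Many imaging problems ask for an image $x\in\mathbb R^d$ given data $y=Ax+n$, where $A$ is a known matrix and $n\sim\mathcal N(0,\Omega^{-1})$. With a prior potential $g$ and a weight $\beta>0$, the posterior is
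$$\pi(x)\propto e^{-f(x)-\beta g(x)},\qquad f(x)=\tfrac12(Ax-y)^\top\Omega(Ax-y).$$
Split Gibbs sampling assigns the two terms to two coupled variables (Vono et al., 2019). For priors built through regularization by denoising (RED), Faye et al. (2024) move the second variable by an overdamped Langevin step. Nguyen and Nguyen (2026) use a kinetic step instead, and call the result RED-KLwSGS. Their main theorem (Theorem 3.8 there) specifies a step size and a number of iterations that give Wasserstein-2 accuracy $\delta$.

This paper gives a short proof of that theorem. It makes three contributions.

- We prove the **discrete contraction** by expanding two squares. We obtain the original rate and prefactor for every step size $h\le1/2$ and every initial law.
- We bound the **discretization bias** without stochastic calculus or moment estimates along the chain. The bound is explicit and linear in $h$.
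- We deduce the **convergence theorem at full strength**, and reduce the number of iterations from order $\delta^{-2}$ to order $\delta^{-1}$, up to a logarithm.

Beyond calculus, the proof uses Banach's fixed point theorem, Liouville's theorem that Hamiltonian flows preserve volume, and two facts about the Wasserstein-2 distance $\mathcal W_2$. Optimal couplings exist, and the space $\mathcal P_2$ of laws with finite second moment is complete (Villani, 2009, Theorems 4.1 and 6.18).

## 2 Related Work

We recall the split model, then review the earlier analyses and the ideas taken from them.

### 2.1 Split Gibbs sampling

For $\rho>0$, the split model is
$$\pi_\rho(x,z)\propto\exp\Big[-f(x)-\beta g(z)-\frac{|x-z|^2}{2\rho^2}\Big],$$
where $|\cdot|$ is the Euclidean norm. Given $z$, the variable $x$ has law $\mathcal N(M(z),Q^{-1})$, with
$$Q=A^\top\Omega A+\rho^{-2}I,\qquad M(z)=Q^{-1}(A^\top\Omega y+\rho^{-2}z).$$
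The linear part of $M$ is $K=\rho^{-2}Q^{-1}$, and $0\prec K\preceq I$. Pereyra et al. (2023) observed that an overdamped split sampler is a noisy Langevin algorithm for the $z$-marginal. We use the same viewpoint.

### 2.2 Contraction and bias of kinetic samplers

**Contraction.** Synchronous coupling in a modified norm is the standard tool (Cheng et al., 2018). The cancellation we use appears in continuous time in Dalalyan and Riou-Durand (2020). Leimkuhler et al. (2024) treat splitting schemes with norms that depend on the step size, by checking that a block matrix is positive definite. Their Theorems 4.6 and 4.9 on first-order schemes need more friction than is available here. Sharma (2026) uses, up to rescaling, the same norm as ours for a Nesterov-type sampler, and analyzes $2\times2$ recursions in an eigenbasis. Without the noise from the data variable, the recursion studied here is the inertial Langevin algorithm of Falk et al. (2025). Our observation is that the continuous-time cancellation holds exactly for this recursion, so no matrix criterion has to be checked.

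**Bias.** Combining contraction with a local error at equilibrium is a standard method (Sanz-Serna and Zygalakis, 2021; Durmus and Eberle, 2024). We take the comparison with velocity refreshment and exact Hamiltonian flow from Leimkuhler et al. (2024), and the gradient moment bound from Dalalyan (2017). Paulin and Whalley (2026) obtain first-order bias for a different integrator, at higher friction, by merging the gradient noise with the injected noise. We merge them too. Both are Gaussian here, so this only requires adding covariances.

Table 1 compares the resulting argument with the original one, which is the only other proof of the theorem that we know.

*Table 1: Ingredients of the two proofs.*

| | Nguyen and Nguyen (2026) | This paper |
|---|---|---|
| Contraction | Trace and determinant polynomials, two cases, roots of a quartic | A difference of squares |
| Comparison process | A frozen SDE and an Itô interpolation | One refreshment and one ODE |
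| Moment bounds | Uniform over iterations and step sizes | Two moments of the target |
| Error accumulation | Three error processes and Grönwall's inequality | One scalar inequality |
| Bias in $\mathcal W_2$ | $O(\sqrt h)$, implicit constant | $O(h)$, explicit constant |

## 3 Proposed Analysis

### 3.1 The RED-KLwSGS sampler

We keep the hypotheses and parameters of Nguyen and Nguyen.

**Assumption 3.1 (Smoothness and strong convexity).** The function $g$ is twice differentiable, and $m_gI\preceq\nabla^2g\preceq M_gI$ for constants $0<m_g\le M_g$.

The friction is $\gamma=2$, the step size is $h\in(0,1/2]$, and
$$u=\frac1{\beta M_g+\rho^{-2}},\qquad \kappa=\frac1{u\beta m_g}>1,\qquad r=1-\frac h\kappa+\frac{h^2}{\kappa^2},\qquad C=7\big(1+\|K\|_{\rm op}^2\big).$$
One iteration is
$$\begin{aligned}
V^{(k+1)}&=(1-2h)V^{(k)}-hu\big[\beta\nabla g(Z^{(k)})+\rho^{-2}(Z^{(k)}-X^{(k)})\big]+2\sqrt{hu}\,N^{(k)},\\
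Z^{(k+1)}&=Z^{(k)}+hV^{(k+1)},\\
X^{(k+1)}&=M(Z^{(k+1)})+Q^{-1/2}\epsilon^{(k)}.
\end{aligned}\tag{1}$$
The vectors $N^{(k)},\epsilon^{(k)}$ are standard Gaussian, independent of each other and of the initial state. We write $\bar\Phi_h$ for the action of (1) on laws on $\mathbb R^{3d}$. The target is $\Pi_\rho=\pi_\rho\otimes\mathcal N(0,uI)$.

### 3.2 Theoretical analysis

Assumption 3.1 is in force throughout. Appendix A sets up the notation shared by the proofs.

#### 3.2.1 Convergence in continuous time

The main theorem does not depend on this part, which we include because it shows the cancellation in its simplest form. The continuous counterpart of (1) is
$$dZ_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-u\big[\beta\nabla g(Z_t)+\rho^{-2}(Z_t-X_t)\big]dt+2\sqrt u\,dB_t,$$
with $X_t=M(Z_t)+Q^{-1/2}\epsilon_t$ for $t>0$. Here $B$ is a Brownian motion, $\epsilon$ is any jointly measurable process with standard Gaussian marginals, and $(B,\epsilon)$ is independent of the initial state. Let $\Phi_t$ send the initial law to the law at time $t$.

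**Theorem 3.2.** *For all laws $\mu,\tilde\mu$ on $\mathbb R^{3d}$ and all $t\ge0$,*
$$\mathcal W_2^2(\Phi_t\mu,\Phi_t\tilde\mu)\le Ce^{-t/\kappa}\,\mathcal W_2^2(\mu,\tilde\mu).$$

Appendix B contains the proof. It applies unchanged if $\epsilon_t$ is averaged out of the drift. In that case $(Z,V)$ is an ordinary kinetic Langevin diffusion and $\Pi_\rho$ is stationary.

#### 3.2.2 Convergence in discrete time

**Theorem 3.3.** *For all $h\in(0,1/2]$, all laws $\mu,\tilde\mu$ on $\mathbb R^{3d}$ and all $k\ge0$,*
$$\mathcal W_2^2(\bar\Phi_h^k\mu,\bar\Phi_h^k\tilde\mu)\le Cr^k\,\mathcal W_2^2(\mu,\tilde\mu).$$

**Corollary 3.4.** *The chain (1) has exactly one stationary law $\Pi_{\rho h}$. It belongs to $\mathcal P_2$, and $\mathcal W_2^2(\bar\Phi_h^k\mu,\Pi_{\rho h})\le Cr^k\,\mathcal W_2^2(\mu,\Pi_{\rho h})$ for every $\mu$.*

Both statements are proved in Appendix C.

#### 3.2.3 Discretization bias and the convergence theorem

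**Lemma 3.5.** *For all $h\in(0,1/2]$,*
$$\mathcal W_2(\Pi_\rho,\Pi_{\rho h})\le16\,\kappa\sqrt{ud}\;h.$$
*In particular, $C_{\rm bias}=128\kappa^2ud$ satisfies*
$$\mathcal W_2^2(\Pi_\rho,\Pi_{\rho h})\le C_{\rm bias}\,h\qquad\text{for all }h\in(0,1/2].\tag{2}$$

Appendix D proves the lemma. Together with the contraction, it gives the main result.

**Theorem 3.6.** *Let $C_{\rm bias}$ be any constant satisfying (2). Fix a law $\mu$ on $\mathbb R^{3d}$ and an accuracy $\delta>0$. If*
$$0<h\le\min\Big\{\frac12,\frac{\delta^2}{4C_{\rm bias}}\Big\}\qquad\text{and}\qquad k\ge\frac{2\ln\big(2\sqrt C\,(\mathcal W_2(\mu,\Pi_\rho)+\delta/2)/\delta\big)}{\ln(1/r)},$$
*then $\mathcal W_2(\bar\Phi_h^k\mu,\Pi_\rho)\le\delta$. The same holds if the condition on $h$ is replaced by $0<h\le\min\{1/2,\ \delta/(32\kappa\sqrt{ud})\}$.*

The proof is in Appendix E. The first assertion is the theorem of Nguyen and Nguyen. Since $\ln(1/r)\ge h/(2\kappa)$, the second shows that $O(\kappa+\kappa^2\sqrt{ud}/\delta)$ iterations suffice, up to the logarithmic factor.

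## 4 Conclusion

Once the data variable is integrated out, RED-KLwSGS is a deterministic map followed by Gaussian noise. A difference of squares shows that the map contracts, and one comparison step at equilibrium bounds the bias. These two facts recover the guarantee of Nguyen and Nguyen and improve its dependence on the accuracy. Like the original, the result concerns the split target $\Pi_\rho$ and requires a strongly convex prior potential.

## Appendix A. The marginal chain and its norm

The definitions give
$$u\rho^{-2}\le1,\qquad h\le1-h\le r\le1-\frac h{2\kappa}.\tag{3}$$
Call a symmetric matrix *admissible* if its spectrum lies in $[1/\kappa,1]$.

**The marginal force.** Write the $z$-marginal of $\pi_\rho$ as $e^{-U}$ and put $b=u\nabla U$. Differentiating under the integral over $x$ gives
$$b(z)=u\big[\beta\nabla g(z)+\rho^{-2}(z-M(z))\big].$$
The Jacobian $u[\beta\nabla^2g+\rho^{-2}(I-K)]$ is admissible. So $b$ is $1$-Lipschitz, and integration along a segment gives
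$$b(z)-b(\tilde z)=H(z-\tilde z)\quad\text{for some admissible }H=H(z,\tilde z).\tag{4}$$

**The recursion.** Put
$$a=1-2h,\qquad J\xi=(h\xi,\xi),\qquad T(z,v)=(z,0)+J\big(av-hb(z)\big).$$
For $W=(Z,V)$, the first two lines of (1) read
$$W^{(k+1)}=T(W^{(k)})+J\xi^{(k)},\qquad \xi^{(k)}=2\sqrt{hu}\,N^{(k)}+hu\rho^{-2}\big(X^{(k)}-M(Z^{(k)})\big).\tag{5}$$

**The norm.** For $w=(z,v)$ and $0\le h\le1/2$, define
$$\|w\|_h^2=|2z+av|^2+|v|^2.$$
Since $2h+a=1$,
$$\|(z,0)+J\xi\|_h^2=|2z+\xi|^2+|\xi|^2.\tag{6}$$
In particular $\|J\xi\|_h=\sqrt2\,|\xi|$. We also have
$$\tfrac34|w|^2\le\|w\|_h^2\le\big(\tfrac{21}4-2h\big)|w|^2.\tag{7}$$
To see this, expand $\|w\|_h^2=4|z|^2+4a\langle z,v\rangle+(1+a^2)|v|^2$ and recall that $0\le a\le1$. The lower bound follows from $4a|z||v|\le\frac{13}4|z|^2+\frac54a^2|v|^2$. The upper bound follows from $4|z||v|\le\frac54|z|^2+\frac{13}4|v|^2$, which makes both coefficients at most $\frac{17}4+a$.

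## Appendix B. Proof of Theorem 3.2

Start two copies from an optimal coupling and drive them by the same noises. By (4), the difference $w_t=(z,v)$ of their $(Z,V)$ components solves $\dot z=v$, $\dot v=-2v-H_tz$, with $H_t$ admissible. Put $p=2z+v$, so that $\dot p=-H_tz$ and $2z=p-v$. By the symmetry of $H_t$,
$$\begin{aligned}
\frac d{dt}\big(|p|^2+|v|^2\big)&=-\langle p+v,H_t(p-v)\rangle-4|v|^2\\
&=-\langle p,H_tp\rangle+\langle v,H_tv\rangle-4|v|^2\le-\frac1\kappa\big(|p|^2+|v|^2\big).
\end{aligned}$$
Then (7) with $h=0$ gives $|w_t|^2\le7e^{-t/\kappa}|w_0|^2$. For $t>0$ the $X$ components differ by $Kz$, which contributes the factor $1+\|K\|_{\rm op}^2$. Taking expectations finishes the proof. ∎

## Appendix C. Proof of Theorem 3.3 and Corollary 3.4

**Lemma C.1.** *For admissible $H$, the linear map $T_H(z,v)=(z,0)+J(av-hHz)$ satisfies $\|T_Hw\|_h^2\le r\|w\|_h^2$. Consequently, by (4),*
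$$\|T(w)-T(\tilde w)\|_h^2\le r\,\|w-\tilde w\|_h^2.\tag{8}$$

*Proof.* Put $p=2z+av$ and $s=av$, so that $2z=p-s$. By (6),
$$\begin{aligned}
\|T_Hw\|_h^2&=|p-hHz|^2+|s-hHz|^2\\
&=|p|^2+|s|^2-h\langle p+s,H(p-s)\rangle+\tfrac{h^2}2|Hp-Hs|^2\\
&\le\langle p,(I-hH+h^2H^2)p\rangle+\langle s,(I+hH+h^2H^2)s\rangle.
\end{aligned}$$
The last line uses the difference of squares $\langle p+s,H(p-s)\rangle=\langle p,Hp\rangle-\langle s,Hs\rangle$ and the bound $\frac12|Hp-Hs|^2\le|Hp|^2+|Hs|^2$.

The first term is at most $r|p|^2$, because $1-t+t^2$ decreases on $[0,1/2]$ and the spectrum of $hH$ lies in $[h/\kappa,1/2]$. The second is at most $(1+2h)a^2|v|^2\le a|v|^2\le r|v|^2$. ∎

*Proof of Theorem 3.3.* The case $k=0$ is trivial. Run two copies of (1) with the same noises, and denote their difference at step $k$ by $(x_k,w_k)$, where $w_k=(z_k,v_k)$.

**Step 1: the first iteration.** The initial $X$ components are arbitrary, so we read this step directly from (1):
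$$w_1=T_Hw_0+hu\rho^{-2}Jx_0.$$
Here $H$ is the average of $u(\beta\nabla^2g+\rho^{-2}I)$ along a segment, which is again admissible. Lemma C.1, (7), the Cauchy–Schwarz inequality and (3) give
$$\|w_1\|_h^2\le\Big[r\big(\tfrac{21}4-2h\big)+2h^2\Big]\big(|w_0|^2+|x_0|^2\big)\le\tfrac{21}4\,r\,\big(|w_0|^2+|x_0|^2\big).$$

**Step 2: later iterations.** For $k\ge1$, both copies have $X^{(k)}-M(Z^{(k)})=Q^{-1/2}\epsilon^{(k-1)}$. Hence $x_k=Kz_k$, and the copies share the noise $\xi^{(k)}$ in (5). By (8), $\|w_k\|_h^2\le r^{k-1}\|w_1\|_h^2$. Using (7) and $\frac43\cdot\frac{21}4=7$, we obtain
$$|x_k|^2+|w_k|^2\le\tfrac43\big(1+\|K\|_{\rm op}^2\big)\|w_k\|_h^2\le Cr^k\big(|x_0|^2+|w_0|^2\big).\tag{9}$$
Take expectations under an optimal coupling of $\mu$ and $\tilde\mu$. ∎

*Proof of Corollary 3.4.* The update (1) is Lipschitz, so $\bar\Phi_h$ maps the complete space $\mathcal P_2$ into itself. By Theorem 3.3, some power of $\bar\Phi_h$ is a strict contraction. Banach's theorem then gives $\bar\Phi_h$ a fixed point $\Pi_{\rho h}\in\mathcal P_2$.

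By (9), two copies of the chain approach each other almost surely from any initial laws. So any two stationary laws agree on bounded Lipschitz functions, and are equal. The stated inequality is Theorem 3.3 with $\tilde\mu=\Pi_{\rho h}$. ∎

## Appendix D. Proof of Bias Lemma 3.5

Put $\sigma=\sqrt{ud}$. Let $\nu\propto e^{-U(z)-|v|^2/(2u)}$ and $\nu_h$ be the $(z,v)$-marginals of $\Pi_\rho$ and $\Pi_{\rho h}$. Choose a coupling $W=(Z,V)\sim\nu$, $\tilde W\sim\nu_h$ that minimizes
$$D=\big(\mathbb E\|W-\tilde W\|_h^2\big)^{1/2}<\infty.$$
Under both $\Pi_\rho$ and $\Pi_{\rho h}$, the residual $X-M(Z)$ has law $\mathcal N(0,Q^{-1})$ and is independent of $(Z,V)$. For $\Pi_{\rho h}$ this follows from stationarity and the last line of (1). Giving $W$ and $\tilde W$ the same residual, and using (7) and $\|K\|_{\rm op}\le1$, we get
$$\mathcal W_2^2(\Pi_\rho,\Pi_{\rho h})\le\tfrac83D^2.\tag{10}$$

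To bound $D$, we move each of $\tilde W$ and $W$ by one step that preserves its law. Let $N$ be a standard Gaussian vector independent of $(W,\tilde W)$.

**Step 1: a move that preserves $\nu_h$.** At stationarity, the noise in (5) is a centered Gaussian vector independent of $W^{(k)}$. Its covariance is $4huS^2$, where $S=(I+\frac14hu\rho^{-2}K)^{1/2}$. Therefore
$$T(\tilde W)+J\xi\sim\nu_h,\qquad \xi=2\sqrt{hu}\,SN.\tag{11}$$

**Step 2: a move that preserves $\nu$.** Put $\eta=2\sqrt{hu(1-h)}\,N$. Since $a^2+4h(1-h)=1$, the pair $(Z_0,V_0)=(Z,aV+\eta)$ has law $\nu$. From this pair, solve
$$\dot Z_t=V_t,\qquad \dot V_t=-b(Z_t).$$
The flow conserves $U(z)+|v|^2/(2u)$, and it preserves volume by Liouville's theorem. (If the Lipschitz map $b$ is not $C^1$, mollify it and pass to the limit.) So $(Z_t,V_t)\sim\nu$ for every $t$. Thus $\mathbb E|V_t|^2=\sigma^2$ and, integrating by parts,
$$\mathbb E|b(Z_t)|^2=u^2\int|\nabla U|^2e^{-U}=u^2\int(\Delta U)\,e^{-U}\le\sigma^2.$$
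Hence $t\mapsto Z_t$ and $t\mapsto V_t$ are $\sigma$-Lipschitz in $L^2$. Now write
$$\begin{aligned}
V_h&=V_0-hb(Z_0)+R_1,& R_1&=\int_0^h\big(b(Z_0)-b(Z_t)\big)\,dt,\\
Z_h&=Z_0+hV_h+R_2,& R_2&=\int_0^h(V_t-V_h)\,dt.
\end{aligned}$$
As $b$ is $1$-Lipschitz, each $R_i$ has $L^2$ norm at most $\sigma h^2/2$. The vector $R=JR_1+(R_2,0)$ satisfies $\|R\|_h\le\sqrt2|R_1|+2|R_2|$, so
$$T(W)+J\eta+R=(Z_h,V_h)\sim\nu,\qquad \big(\mathbb E\|R\|_h^2\big)^{1/2}\le2\sigma h^2.\tag{12}$$

**Step 3: comparing the moves.** The eigenvalues of $S-\sqrt{1-h}\,I$ lie between $0$ and $\sqrt{1+h/4}-\sqrt{1-h}\le h$. Therefore
$$\mathbb E\|J(\xi-\eta)\|_h^2=2\,\mathbb E|\xi-\eta|^2\le8\sigma^2h^3.$$
The vector $J(\xi-\eta)$ is centered and independent of $T(\tilde W)-T(W)$, so their mean squared norms add. The vectors in (11) and (12) form another coupling of $\nu_h$ and $\nu$. Minimality of $D$, the triangle inequality and (8) give
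$$D\le\sqrt{rD^2+8\sigma^2h^3}+2\sigma h^2.$$
It follows that
$$(1-r)D^2\le4\sigma h^2D+8\sigma^2h^3.$$
Indeed, this is immediate if $D\le2\sigma h^2$, and otherwise we subtract $2\sigma h^2$ and square.

Put $\theta=\kappa\sigma h$. Since $1-r\ge h/(2\kappa)$ and $\kappa\ge1$, we obtain $D^2\le8\theta D+16\theta^2$. Thus $D\le4(1+\sqrt2)\theta$, and $D^2\le96\theta^2$. By (10),
$$\mathcal W_2^2(\Pi_\rho,\Pi_{\rho h})\le256\,\kappa^2ud\,h^2\le128\,\kappa^2ud\,h.\qquad∎$$

## Appendix E. Proof of the Convergence Theorem 3.6

Either condition on $h$ gives $\mathcal W_2(\Pi_\rho,\Pi_{\rho h})\le\delta/2$, by (2) or by Lemma 3.5 respectively. Corollary 3.4 and two uses of the triangle inequality then yield
$$\mathcal W_2(\bar\Phi_h^k\mu,\Pi_\rho)\le\sqrt C\,r^{k/2}\,\mathcal W_2(\mu,\Pi_{\rho h})+\frac\delta2\le\sqrt C\,r^{k/2}\Big(\mathcal W_2(\mu,\Pi_\rho)+\frac\delta2\Big)+\frac\delta2.$$
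The condition on $k$ says exactly that the first term on the right is at most $\delta/2$. ∎
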